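\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\eGFB}{\epsilon\mathrm{GFB}}
\newcommand{\DUPOC}{\mathrm{DUPOC}}
\newcommand{\CIMCIC}{\mathrm{CIMCIC}}
\newcommand{\PB}{\mathrm{PB}_{\theta}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\PA}{\mathrm{PA}}

\title{A Short Proof of the Compatibility of Four Robust Program Equilibria of the Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Prisoner's Dilemma played by programs that can read each other's code. Oesterheld (2022) showed that any two of the programs DUPOC, CIMCIC, PrudentBot (with threshold $\theta$) and $\epsilon$-grounded Fair Bot form a cooperative Nash equilibrium. His theorem concerns the payoffs $0,1,3,4$, unbounded proof search, and parameters $0<\epsilon\leq 2/3$ and $\theta\leq 1-\epsilon$. Its proof goes through the ten pairings and draws on L\"ob's theorem and three earlier papers. We give a short proof in the same setting that uses only the derivability conditions and the soundness of Peano arithmetic. One chain of three implications settles nine pairings, and one linear equation settles the tenth. L\"ob's theorem is not needed as an input, because the computation showing that CIMCIC cannot be exploited also supplies the L\"obian step for the other programs.
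\end{abstract}

\section{Introduction}

In a \textit{program game} \citep{Rubinstein1998,Tennenholtz2004}, the players hand their decisions to programs, and each program sees the other's code before it acts. Mutual cooperation in the Prisoner's Dilemma then becomes an equilibrium outcome. The earliest constructions test whether the two programs are identical \citep{McAfee1984,Howard1988}. Later ones look at behavior. DUPOC and PrudentBot \citep{Barasz2014} and CIMCIC \citep{Critch2022} search for proofs about the opponent, while the $\epsilon$-grounded Fair Bot \citep{Oesterheld2019} simulates it.

\citet[Theorem 1]{Oesterheld2022} proved that these four programs are compatible. With unbounded proof search and the payoffs of \Cref{table:pd}, every pair of them is a Nash equilibrium with mutual cooperation, provided that $0<\epsilon\leq 2/3$ and that PrudentBot's threshold $\theta$ is at most $1-\epsilon$. He treats four of the ten unordered pairs in separate propositions, with two applications of L\"ob's theorem. He takes the other six pairs, and the absence of profitable deviations, from the three papers that introduced the programs.

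In this note, I give a simpler proof of the whole theorem, including the imported parts. It rests on the following observation. To see that CIMCIC passes PrudentBot's test, one checks within arithmetic that CIMCIC cooperates only if its opponent provably does. This two-line computation also shows that CIMCIC cannot be exploited. Moreover, it gives cooperation between the \textit{other} programs. To show that $x$ cooperates with $y$, we let CIMCIC face a program that merely replays $x$'s move against $y$. As a result, we need neither a separate fixed-point theorem nor a separate argument for each pair.

Several ingredients come from prior work. \citet[Theorems 3.1 and 3.2]{Barasz2014} obtain cooperation between two Fair Bots from one use of L\"ob's theorem, reduce PrudentBot to that case by verifying its extra test, and deduce unexploitability from soundness. I reuse the last two ideas. \citet{Oesterheld2022} observed that the $\epsilon$-grounded Fair Bot provably returns cooperation, as a copy would. CIMCIC's test is a fixed point of the form $L\leftrightarrow\Box(L\to A)$. Reasoning with such a sentence is a classical variant of the proof of \citet{Loeb1955}, usually attributed to Kreisel \citep[see][]{Smorynski1985}, and \citet{CritchLemma} organizes L\"ob's original argument in a similar way. What I add is the use of CIMCIC to carry out this argument for all the proof-based programs, and the short proof that results. For a recent exposition of the usual L\"obian argument, see \citet{Levine2026}. Programs with bounded proof search \citep{Critch2019,Critch2022,Duclaux2026} are not treated here.

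\section{Defining the game}

Each player submits a program. The program receives its own code and the opponent's code, may randomize, and outputs $C$ (cooperate) or $D$ (defect). Failure to halt counts as $D$. Payoffs are given by \Cref{table:pd}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$C$} & \multicolumn{1}{c}{$D$}\\\cline{2-3}
$C$ & $3,3$ & $0,4$\\\cline{2-3}
$D$ & $4,0$ & $1,1$\\\cline{2-3}
\end{tabular}
\caption{Payoffs of the row and column player}
\label{table:pd}
\end{table}

Write $p(q)$ for the move of program $p$ against program $q$, and $d(p,q)$ for the probability that this move is $D$. The expected payoff from submitting $p$ against $q$ is
\begin{equation}\label{eq:payoff}
3+d(p,q)-3\,d(q,p).
\end{equation}
Indeed, this formula is correct in each of the four cells, and expectation is linear.

\section{Defining the four programs}

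Throughout, $\vdash P$ means that Peano arithmetic ($\PA$) proves the sentence $P$, and $\Box P$ is the standard arithmetic sentence saying so. The theory $\PA+1$ is $\PA$ with the additional axiom $\neg\Box\bot$, so provability of $P$ in $\PA+1$ is expressed by $\Box(\neg\Box\bot\to P)$. I write $[p(q)]$ for the arithmetic sentence ``$p(q)=C$''. If $p$ randomizes, this means $d(p,q)=0$. DefectBot ($\DB$) is the program that always outputs $D$.

I use the programs of \citet{Oesterheld2022}. Three of them are \textit{proof-based}. They are deterministic and have an oracle for provability. Given any source code $p$, each cooperates if its test succeeds and defects otherwise.
\begin{itemize}
\item $\DUPOC$ tests whether $\PA$ proves that $p$ cooperates with it.
\item $\CIMCIC$ tests whether $\PA$ proves that its own cooperation implies that of $p$.
\item PrudentBot ($\PB$) tests whether $\PA$ proves that $p$ cooperates with it and $\PA+1$ proves $d(p,\DB)\geq\theta$.
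\end{itemize}
In symbols,
\begin{align}
&\vdash [\DUPOC(p)]\leftrightarrow\Box[p(\DUPOC)],\label{eq:dupoc}\\
&\vdash [\CIMCIC(p)]\leftrightarrow\Box\bigl([\CIMCIC(p)]\to[p(\CIMCIC)]\bigr),\label{eq:cimcic}\\
&\vdash [\PB(p)]\leftrightarrow\Box[p(\PB)]\wedge\Box\bigl(\neg\Box\bot\to d(p,\DB)\geq\theta\bigr).\label{eq:pb}
\end{align}

The fourth program, the $\epsilon$-grounded Fair Bot ($\eGFB$), first tosses a coin. With probability $\epsilon$ it outputs $C$ at once. Otherwise it runs $p(\eGFB)$ with fresh randomness and outputs the result. Thus
\begin{equation}\label{eq:gfb}
d(\eGFB,p)=(1-\epsilon)\,d(p,\eGFB).
\end{equation}

From now on, fix $\epsilon\in(0,2/3]$ and $\theta\leq 1-\epsilon$, and let
\[
F=\{\DUPOC,\CIMCIC,\PB,\eGFB\}.
\]
The parameters are part of the source code. I take them to be written so that $\PA+1$ can verify $\theta\leq1-\epsilon$, as is automatic for fractions. This convention is implicit in \citet[proof of Proposition 10]{Oesterheld2022}, and without it $\eGFB$ would fail PrudentBot's test. Appendix~\ref{app:prob} lists the few facts about probability that we use inside arithmetic.

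From logic, we need only the three derivability conditions \citep[Chapter 2]{Boolos1993} and soundness:
\begin{itemize}
\item[(L1)] If $\vdash P$, then $\vdash\Box P$.
\item[(L2)] $\vdash\Box(P\to Q)\to(\Box P\to\Box Q)$.
\item[(L3)] $\vdash P\to\Box P$ whenever $P$ is provably equivalent to a $\Sigma_1$ sentence.
\item[(L4)] If $\vdash P$, then $P$ is true.
\end{itemize}
By (L1) and (L2), we may \textit{box} a provable implication, that is, pass from $\vdash P\to Q$ to $\vdash\Box P\to\Box Q$. The right-hand sides of \eqref{eq:dupoc}--\eqref{eq:pb} assert that certain proofs exist, so they are $\Sigma_1$. Hence (L3) gives
\begin{equation}\label{eq:visible}
\vdash[x(p)]\to\Box[x(p)]\qquad\text{for every proof-based $x$ and every $p$.}
\end{equation}

\section{Compatibility results}

\subsection{The proof-based programs against arbitrary opponents}

We first show that a proof-based program cooperates only if its opponent provably cooperates.

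\begin{proposition}\label{prop:only-if}
If $x$ is proof-based and $p$ is any program, then $\vdash[x(p)]\to\Box[p(x)]$.
\end{proposition}

\begin{proof}
For $\DUPOC$ and $\PB$, this is contained in \eqref{eq:dupoc} and \eqref{eq:pb}. For $x=\CIMCIC$, argue in $\PA$ and assume $[x(p)]$. Then $\Box([x(p)]\to[p(x)])$ by \eqref{eq:cimcic}, and $\Box[x(p)]$ by \eqref{eq:visible}. So $\Box[p(x)]$ by (L2).
\end{proof}

\subsection{The proof-based programs against the four programs}

Against members of $F$, the converse holds as well, and cooperation is always returned.

\begin{proposition}\label{prop:if}
If $x$ is proof-based and $y\in F$, then
\[
\text{\upshape(a)}\quad\vdash\Box[y(x)]\to[x(y)],\qquad\qquad
\text{\upshape(b)}\quad\vdash[x(y)]\to[y(x)].
\]
\end{proposition}

\begin{proof}
(a) For $x=\DUPOC$, this is contained in \eqref{eq:dupoc}. For $x=\CIMCIC$, box the tautology $[y(x)]\to([x(y)]\to[y(x)])$ and use \eqref{eq:cimcic}. For $x=\PB$, it suffices by \eqref{eq:pb} and (L1) to prove $d(y,\DB)\geq\theta$ in $\PA+1$. If $y=\eGFB$, then $d(y,\DB)=1-\epsilon\geq\theta$. If $y$ is proof-based, then \Cref{prop:only-if} gives $\vdash[y(\DB)]\to\Box\bot$, because $\PA$ refutes $[\DB(y)]$. So $\PA+1$ proves $\neg[y(\DB)]$, and hence $d(y,\DB)=1\geq\theta$.

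(b) Argue in $\PA$ and assume $[x(y)]$. If $y=\eGFB$, then $y(x)=C$ for either outcome of its coin. If $y$ is proof-based, then $\Box[x(y)]$ by \eqref{eq:visible}, and $[y(x)]$ follows from (a) with the roles of $x$ and $y$ exchanged.
\end{proof}

\section{Conclusion}

We can now prove the compatibility theorem for the game and programs defined above.

\begin{theorem}[\citealp{Oesterheld2022}]
Suppose that $0<\epsilon\leq2/3$ and $\theta\leq1-\epsilon$. Every pair $(x,y)$ of programs from $\{\DUPOC,\CIMCIC,\PB,\eGFB\}$ yields $(C,C)$ with probability $1$ and is a Nash equilibrium.
\end{theorem}

\begin{proof}
\textit{Cooperation.} If $x=y=\eGFB$, then \eqref{eq:gfb} reads $d(x,x)=(1-\epsilon)\,d(x,x)$, so $d(x,x)=0$.

Otherwise, we may assume by symmetry that $x$ is proof-based. Let $q$ be the program that ignores its input and outputs $x(y)$. Put
\[
A=[x(y)],\qquad B=[y(x)],\qquad L=[\CIMCIC(q)].
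\]
By construction, $\vdash[q(\CIMCIC)]\leftrightarrow A$. Therefore
\begin{align*}
&\vdash L\to\Box A &&\text{by \Cref{prop:only-if},}\\
&\vdash\Box A\to\Box B &&\text{by boxing \Cref{prop:if}(b),}\\
&\vdash\Box B\to A &&\text{by \Cref{prop:if}(a).}
\end{align*}
So $\vdash L\to A$, that is, $\vdash[\CIMCIC(q)]\to[q(\CIMCIC)]$. This is exactly what $\CIMCIC$ tests on input $q$, so $L$ is true. The implications $L\to A$ and $A\to B$ are provable and hence true. Thus $x$ and $y$ both cooperate.

\textit{Equilibrium.} Both players receive $3$. By \eqref{eq:payoff}, no program $p$ earns more than $3$ against $z\in F$ provided that
\[
d(p,z)\leq3\,d(z,p).
\]
For $z=\eGFB$, this follows from \eqref{eq:gfb} and $1-\epsilon\geq1/3$. Let $z$ be proof-based. If $z$ defects against $p$, the right-hand side is $3$. If $z$ cooperates, then by \Cref{prop:only-if} and (L4), $[p(z)]$ is provable and hence true, so the left-hand side is $0$.
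\end{proof}

The program $q$ serves only to name the sentence $L$, so it does not have to be available to the players. The argument is still self-referential, as one should expect: $[\DUPOC(\DUPOC)]$ asserts its own provability, and whether such a sentence is true is the question that \citet{Loeb1955} answered. But the self-reference that the theorem requires is already written into one of its four programs.

\appendix

\section{A short note on what PA must know about randomization}
\label{app:prob}

As in \citet[Appendix A]{Oesterheld2022}, a randomizing program is described in $\PA$ by treating its coin tosses as an extra input. Only \Cref{prop:if} reasons about probabilities inside arithmetic. It uses three facts, in which $x$ is proof-based.
\begin{enumerate}
\item $\vdash\neg[x(\DB)]\to d(x,\DB)=1$. This holds because $x$ tosses no coins.
\item $\vdash d(\eGFB,\DB)=1-\epsilon$. The coin of $\eGFB$ selects one of two branches. The first outputs $C$. The second has probability $1-\epsilon$ and outputs $\DB(\eGFB)=D$.
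\item $\vdash[x(\eGFB)]\to[\eGFB(x)]$. Under the hypothesis, both branches output $C$.
\end{enumerate}
The self-play of $\eGFB$ and the payoffs of randomizing deviations are computed outside $\PA$.

One could also read $[p(q)]$ more strictly, as saying that $p$ cooperates with $q$ for \textit{every} outcome of its coins. The proof is the same under this reading, since the three facts still hold and the truth of $[p(q)]$ still implies $d(p,q)=0$.

\end{document}
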